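\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{example}{\bf Example}
\theoremstyle{definition}
\newtheorem{definition}{\bf Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathit{err}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\ent}{\mathsf{h}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Tracing Secret Privacy Requirements in Personalized Local Differential Privacy for Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Personalized $w$-event local differential privacy (LDP) lets each of $n$ users choose a window and a budget from a menu. Stream mechanisms publish these choices, although a choice can be as sensitive as the data. We determine how long the choices can stay secret in frequency estimation over $d$ values and $T$ slots, against an observer who sees the transcript and the true population frequencies but no individual value. Our lower bounds cover all fully interactive protocols. They assume a large population and a horizon of many windows, and they use a stream whose frequencies are redrawn in every slot.

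We prove a tracing theorem: for a fixed menu and $T\gg n/d$, the observer can certify users as having weak requirements, with few false positives, and the certified requirements account for all of the protocol's accuracy. Quantitatively, beating the error bound of the strictest requirement by a factor $G$ costs a total Kullback--Leibler leakage of at least $\frac{d-1}{2}(\ln G-1+1/G-o(1))$ per slot. For independent data and i.i.d.\ requirements we give two matching protocols. The first is optimal up to a constant factor when $G\ge2$ and half of the users have sufficiently weak requirements, so secrecy then lasts $\Theta(n/(d\ln G))$ slots. The second attains the exact constant for even $d$, in the limit of rare strict users with a small budget. Finally, if the requirements must be $(\eta,\delta)$-differentially private and $T/n\to\infty$, then only a $\delta$ fraction of the extra information offered by personalization can be used, for every fixed $\eta$.
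\end{abstract}

\begin{IEEEkeywords}
local differential privacy, data stream, personalized differential privacy, tracing, lower bound.
\end{IEEEkeywords}

\section{Introduction}
A collector that monitors traffic or app usage needs a fresh histogram in every time slot. Under $w$-event LDP~\cite{kellaris,ren}, each user randomizes her reports so that any $w$ consecutive values of her stream are protected with budget $\epsilon$. Du et al.~\cite{du} let every user pick her own requirement $(w_i,\epsilon_i)$. This improves accuracy, because a few cautious users no longer set the noise level for everyone.

Their mechanisms rely on public requirements. They also observe that people with sensitive data tend to ask for strong protection, so a requirement can disclose what it was meant to protect. They leave this leakage open. We ask whether \emph{any} local protocol can keep the accuracy of personalization while keeping the requirements secret.

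\begin{example}\label{ex}
Take $d=5$ regions and two levels from the menu of~\cite{du}. Drivers with a chronic illness, $10\%$ of the population, choose $(w,\epsilon)=(200,0.5)$, and the others choose $(40,1.5)$. Public requirements lower the benchmark error of Section~\ref{sec:problem} by a factor of about $48$, but they disclose who is ill. Suppose instead that the choice must be $(\eta,\delta)$-differentially private. By Theorem~\ref{thm:dp}, as $n\to\infty$ and $T/n\to\infty$, the factor is at most $1.5$ for $\delta=0.01$ and at most $1$ for $\delta=0$, whatever the value of $\eta$.
\end{example}

\textbf{Existing methods and limitations.} Some mechanisms hide privacy demands in a single release~\cite{alaggan,cc25,ding}. On a stream, one secret requirement governs an unbounded number of reports, all seen by the collector. Differential privacy for the requirement also guards against an observer who knows the user's whole stream. One could therefore hope that a weaker observer, who knows only aggregates, can be fooled forever. We show that it cannot.

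\textbf{Challenges.} Two obstacles arise.

\emph{Challenge~1: strict users can imitate.} A strict user may fabricate reports, copy the consensus, or correlate her noise over time. A lower bound must handle every such strategy under arbitrary interaction. The usual bounds on expected error do not suffice. Even if each user's disguise is nearly perfect, replacing all $n$ users by strict ones can change a probability by a factor $e^{\Theta(n)}$.

\emph{Challenge~2: useful reports look different.} An informative report is correlated with the population frequency, and the strength of this correlation identifies the sender's requirement. A schedule tailored to the user reveals her window directly.

\textbf{Our approaches.} For Challenge~1, we prove that a protocol beats its error bound only with probability $e^{-\Omega(Td)}$, and we compute the exponent. This overcomes the factor $e^{\Theta(n)}$ as soon as $Td\gg n$. For Challenge~2, all users follow one schedule and report only their deviation from a public running estimate. The revealing correlation then shrinks together with the error of that estimate.

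\textbf{Contributions.} Let $\varphi(G)=\frac12(\ln G-1+1/G)$. The lower bounds below use the random stream and the size condition~\eqref{eq:size} of Section~\ref{sec:cost}. Their observer knows the true population frequencies.
\begin{itemize}
\item We prove a tracing theorem (Theorem~\ref{thm:trace}). Once $T\gg n/d$, a protocol is essentially no more accurate than the requirements certified from its transcript allow.
\item We show that a gain of $G$ over the strictest requirement costs leakage $(d-1)(\varphi(G)-o(1))$ per slot (Theorem~\ref{thm:leak}). The function $\varphi$ cannot be improved (Theorem~\ref{thm:steer}).
\item For independent data and i.i.d.\ requirements, half of them sufficiently weak, we show that a gain $G\ge2$ can be kept secret for $\Theta(n/(d\ln G))$ slots (Corollary~\ref{cor:horizon}).
\item For $(\eta,\delta)$-private requirements and $T/n\to\infty$, we determine the minimax error within a factor $4/3$ when all budgets are at most $\ln(3(d-1))$, and exactly under a divisibility condition (Theorems~\ref{thm:dp} and~\ref{thm:optin}).
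\end{itemize}

\section{Related Work}
\subsection{Local Differential Privacy on Streaming Data}
Kellaris et al.~\cite{kellaris} introduced $w$-event privacy. Ren et al.~\cite{ren} brought it to the local model using population division, and Du et al.~\cite{du} personalized it. All of them use public parameters. Ohrimenko et al.~\cite{oww}, building on Bun et al.~\cite{bns}, correlate the noise of $k$ online reports so that each carries signal $\Omega(\epsilon/\sqrt k)$. The noise process in Section~\ref{sec:center} is a martingale variant of their idea.

\subsection{Personalized Differential Privacy}
Individual budgets appear in~\cite{ghosh,jorgensen,alaggan}. Ghosh and Roth~\cite{ghosh} show that protecting privacy valuations obstructs truthful data auctions. Alaggan et al.~\cite{alaggan} protect individual privacy weights, and Ding et al.~\cite{ding} hide a budget among public copies of a record. The closest work is that of Chaudhuri and Courtade~\cite{cc25}, who protect data and demand jointly under a trusted curator. They remark that a local collector who does not know the demands cannot tell useful reports from noise. None of these works bounds the secrecy of a requirement over a long locally private stream. Our opt-in protocol is in the spirit of one-sided differential privacy~\cite{osdp}, where non-sensitive records provide cover for sensitive ones.

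\subsection{Lower Bounds and Tracing}
Ye and Barg~\cite{yebarg} analyze optimal schemes for one-shot frequency estimation, and Barnes et al.~\cite{barnes} bound Fisher information under full interaction. Lemma~\ref{lem:curv} is a windowed form of such bounds. The new step is Lemma~\ref{lem:cost}, which makes the error bound survive a change of measure. Its proof uses the classical fact that Gaussian noise is the worst additive noise~\cite{cover}, and it yields a strong converse in the manner of~\cite{tyagi}. Fingerprinting attacks~\cite{buv,dssuv} show that accuracy reveals membership to an attacker holding the target's record. Our observer holds no record and recovers a parameter of the randomizer.

\section{Problem Settings}
Table~\ref{tab} lists the notation used throughout.

\begin{table}[t]
\caption{Notations.}\label{tab}
\centering
\begin{tabular}{c|l}\hline
\textbf{Notation} & \textbf{Description}\\\hline
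$n$; $d$; $T$ & numbers of users, values and slots\\
$\mathcal R$; $K$; $0$ & menu; its size; its strictest entry\\
$\br$; $\br^{i\to r}$ & profile; the profile with entry $i$ set to $r$\\
$a_r$; $C(\br)$ & capacity of a requirement; of a profile\\
$V(\br)$; $V_0$ & benchmark error; its all-strict value\\
$\ell_i$ & leakage of user $i$\\\hline
\end{tabular}
\end{table}

\subsection{Data Streams}
Let $d\ge2$, and let $f=(f_1,\dots,f_T)$ be a sequence of distributions on $[d]$. Given $f$, the values $x_{i,t}\sim f_t$ are independent across users and slots and independent of the requirements. Thus any leakage is caused by the protocol. Worst-case lower bounds in this model also hold in any model that contains it.

The error of the released estimates is
\[
\err=\frac1T\sum_{t=1}^T\|\widehat f_t-f_t\|_2^2 .
\]
Using the empirical histogram as the target, as in~\cite{du}, changes $\sqrt{\E\,\err}$ by at most $n^{-1/2}$. We write $u$ for the uniform distribution on $[d]$ and $\Pi$ for the orthogonal projection of $\mathbb R^d$ onto the vectors with sum zero.

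\subsection{Privacy Definitions}
The public menu $\mathcal R$ has $K$ requirements $r=(w_r,\epsilon_r)$. As in the level table of~\cite{du}, it has a strictest entry, denoted $0$, with $w_0\ge w_r$ and $0<\epsilon_0\le\epsilon_r$ for all $r$. User $i$ privately holds $r_i\in\mathcal R$, and $\br=(r_1,\dots,r_n)$ is the \emph{profile}.

The collector and the users have independent private randomness and may exchange public messages in any adaptive order. The transcript $y$, which includes the released estimates, ranges over a finite set. Collecting the probabilities of each party's messages gives
\begin{equation}\label{eq:rect}
\Pr[y\mid\br,x]=Q_{\rm col}(y)\prod_{i=1}^nQ_i(y\mid r_i,x_i).
\end{equation}

\begin{definition}[Valid Protocol]
A protocol is valid if $Q_i(y\mid r,x_i)\le e^{\epsilon_r}Q_i(y\mid r,x_i')$ for all $i,r,y$ and all streams $x_i,x_i'$ that differ only within $w_r$ consecutive slots.
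\end{definition}

This is the personalized $w$-event LDP of~\cite{du}, required for every sequence of messages that the user may receive. No per-slot budget accounting is assumed.

\begin{definition}[Requirement Privacy]
A protocol is $(\eta,\delta)$-requirement private if $\Pr[y\in O\mid\br,x]\le e^\eta\Pr[y\in O\mid\br^{i\to r},x]+\delta$ for all $\br,x,i,r$ and all sets $O$.
\end{definition}

When a sensitive attribute determines the requirement, as in Example~\ref{ex}, this is differential privacy for that attribute.

For the weaker observer, let $P_{\br,f}$ be the law of $y$ given $\br$ and $f$. By~\eqref{eq:rect},
\begin{align}
P_{\br,f}(y)&=Q_{\rm col}(y)\prod_i g_i(r_i),\label{eq:lik}\\
g_i(r)&=\sum_{x\in[d]^T}Q_i(y\mid r,x)\prod_tf_t(x_t).\notag
\end{align}

\begin{definition}[Leakage]
The leakage of user $i$ is $\ell_i=\KL(P_{\br,f}\,\|\,P_{\br^{i\to0},f})$.
\end{definition}

If $\ell_i$ is small, an observer who knows $f$ cannot tell user $i$ from a strict user. Strict users can then hide among the others.

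\subsection{Problem Definition}\label{sec:problem}
Define the \emph{capacities} and the \emph{benchmark error} by
\[
a_r=\frac{\sinh^2(\epsilon_r/2)}{w_r},\quad C(\br)=\sum_ia_{r_i},\quad V(\br)=\frac{(d-1)^2}{d\,C(\br)},
\]
and let $V_0=V(0,\dots,0)$. With public requirements, $V(\br)$ is an asymptotic lower bound on the minimax error. It is tight within a factor $4/3$ for budgets up to $\ln(3(d-1))$. Both facts are the case $\delta=1$ of Theorems~\ref{thm:dp} and~\ref{thm:optin}.

A protocol has \emph{gain} $G$ if $\E\,\err\le V_0/G$ for every $f$. The problem is to find the gains that are compatible with secret requirements over $T$ slots.

\section{Tracing Privacy Requirements}
\subsection{The Cost of Beating the Benchmark}\label{sec:cost}
For $\gamma\in(0,1)$, the \emph{$\gamma$-random stream} is $f_t=u+\Pi\theta_t$. Here $\theta_1,\dots,\theta_T$ are independent and uniform on $[-b,b]^d$, with $b=\gamma/(40d)$. Let $P_{\br}$ be the joint law of $(\theta,y)$ under this stream. We use the size condition
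\begin{equation}\label{eq:size}
na_0\ge A_\gamma d^2,\qquad T\ge A_\gamma w_0,
\end{equation}
where $A_\gamma$ is a sufficiently large constant depending only on $\gamma$.

\begin{lemma}\label{lem:cost}
Assume~\eqref{eq:size}. For every valid protocol, profile $\brho$, number $G\ge1$, and law $\nu$ of $(\theta,y)$ with $\E_\nu\err\le V(\brho)/G$,
\[
\KL(\nu\,\|\,P_{\brho})\ge T(d-1)(\varphi(G)-\gamma).
\]
In particular,
\begin{equation}\label{eq:strong}
P_{\brho}[\err\le V(\brho)/G]\le e^{-T(d-1)(\varphi(G)-\gamma)}.
\end{equation}
\end{lemma}
\begin{proof}
The first claim is proved in Appendix~\ref{app:cost}. For the second, take $\nu$ to be $P_{\brho}$ conditioned on the event.
\end{proof}

\subsection{The Tracer}
Fix a threshold $\beta\in(0,1)$. Given $f$ and $y$, the tracer treats each user $i$ as follows.
\begin{enumerate}
\item Compute $g_i(r)$ for all $r\in\mathcal R$.
\item Call $r$ \emph{plausible} if $g_i(r)\ge\beta\max_{r'}g_i(r')$.
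\item Output a plausible $\widehat r_i$ of least capacity, breaking ties in a fixed order.
\end{enumerate}
A user is thus credited with a large capacity only if every smaller capacity has been ruled out. We place no limit on the tracer's running time.

\subsection{Analysis}
\noindent\textbf{Tracing Analysis.} The main theorem says that these labels are reliable and that they explain the accuracy.

\begin{theorem}\label{thm:trace}
For every valid protocol and every profile $\br$:
\begin{enumerate}
\item[(a)] For every $f$ and $i$, $P_{\br,f}[a_{\widehat r_i}>a_{r_i}]\le K\beta$.
\item[(b)] Under~\eqref{eq:size}, on the $\gamma$-random stream, for every $G\ge1$,
\[
P_{\br}\Big[\err\le \frac{V(\widehat{\br})}{G}\Big]\le\Big(\frac K\beta\Big)^ne^{-T(d-1)(\varphi(G)-\gamma)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If $a_{\widehat r_i}>a_{r_i}$, then $r_i$ is not plausible, so $g_i(r_i)<\beta g_i(r)$ for some $r$. For such $y$, \eqref{eq:lik} gives $P_{\br,f}(y)\le\beta P_{\br^{i\to r},f}(y)$. Sum over $y$ and $r$.

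(b) On the event $\widehat{\br}=\brho$ we have $g_i(r_i)\le g_i(\rho_i)/\beta$ for all $i$. There, the density of $P_{\br}$ is at most $\beta^{-n}$ times that of $P_{\brho}$. The probability in question is therefore at most
\[
\beta^{-n}\sum_{\brho\in\mathcal R^n}P_{\brho}[\err\le V(\brho)/G].
\]
Apply~\eqref{eq:strong} to each of the $K^n$ terms.
\end{proof}

For any $G>1$ and $\gamma=\varphi(G)/3$, the bound in (b) is at most $e^{-\gamma T(d-1)}$ once $T\ge n\ln(K/\beta)/(\gamma(d-1))$. The false-positive rate can thus be made exponentially small in $Td/n$.

\begin{corollary}\label{cor:trace}
Fix $d$ and the menu, and let $n\to\infty$ and $T/n\to\infty$. There are $\gamma,\beta\to0$ such that every valid protocol and profile satisfy, on the $\gamma$-random stream,
\begin{equation}\label{eq:cert}
\E\,\err\ge(1-o(1))\frac{(d-1)^2}{d\;\E\,C(\widehat{\br})}.
\end{equation}
If $\E\,\err\le(1+o(1))V(\br)$, then the expected number of users with $a_{\widehat r_i}\ne a_{r_i}$ is $o(n)$.
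\end{corollary}
\begin{proof}
For fixed $\beta$, $G>1$ and $\gamma<\varphi(G)$, condition~\eqref{eq:size} eventually holds and the bound in Theorem~\ref{thm:trace}(b) tends to zero. This remains true if $G\to1$ and $\gamma,\beta\to0$ slowly enough. All values of $V$ lie within a fixed factor of each other, so $\E\,\err\ge(1-o(1))\E V(\widehat{\br})$. Jensen's inequality gives~\eqref{eq:cert}.

Under the last hypothesis, \eqref{eq:cert} gives $\E\sum_i(a_{r_i}-a_{\widehat r_i})\le o(n)$. By Theorem~\ref{thm:trace}(a), negative terms occur $o(n)$ times in expectation. Each positive term is at least the smallest gap between distinct capacities, so positive terms also occur $o(n)$ times.
\end{proof}

A protocol that attains the personalized benchmark therefore exposes the capacities of almost all users.

\smallskip\noindent\textbf{Leakage Analysis.} The next bound also applies when $T$ is far below $n/d$.

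\begin{theorem}\label{thm:leak}
Assume~\eqref{eq:size}. Let the profile be fixed, or random and independent of $f$. If a valid protocol has $\E\,\err\le V_0/G$ on the $\gamma$-random stream, with $G\ge1$, then on that stream
\[
\sum_{i=1}^n\E\,\ell_i\ge T(d-1)(\varphi(G)-\gamma).
\]
\end{theorem}
\begin{proof}
By~\eqref{eq:lik}, $\ell_i=\E_{P_{\br,f}}\ln(g_i(r_i)/g_i(0))$. Summing over $i$ and averaging over $f$ gives $\KL(P_{\br}\|P_{\boldsymbol0})$. By convexity, its average over $\br$ is at least $\KL(\nu\|P_{\boldsymbol0})$ with $\nu=\E_{\br}P_{\br}$. Apply Lemma~\ref{lem:cost}.
\end{proof}

\noindent\textbf{Requirement Privacy Analysis.} Let
\[
V^{(\delta)}(\br)=\frac{(d-1)^2}{d\,\big((1-\delta)na_0+\delta\,C(\br)\big)}.
\]
This is the benchmark of a population in which a $\delta$ fraction personalizes and everyone else is strict.

\begin{theorem}\label{thm:dp}
Fix $d$, the menu, $\eta\ge0$ and $\delta\in[0,1]$. Let $n\to\infty$ and $T/n\to\infty$. Every valid $(\eta,\delta)$-requirement private protocol satisfies, for every profile,
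\[
\sup_f\E\,\err\ge(1-o(1))V^{(\delta)}(\br).
\]
\end{theorem}
\begin{proof}
Theorem~\ref{thm:trace}(a), applied to $\br^{i\to0}$, bounds the probability of $a_{\widehat r_i}>a_0$ under that profile by $K\beta$. Requirement privacy, averaged over the data, gives $P_{\br,f}[a_{\widehat r_i}>a_0]\le e^\eta K\beta+\delta$. Using Theorem~\ref{thm:trace}(a) again, now for $\br$,
\[
\E a_{\widehat r_i}\le a_0+(a_{r_i}-a_0)(e^\eta K\beta+\delta)+K\beta\max_ra_r .
\]
Sum over $i$, use $\beta\to0$, and substitute in~\eqref{eq:cert}.
\end{proof}

\section{Matching Approaches}
We give three protocols. They match, in turn, Theorem~\ref{thm:dp}, the order of Theorem~\ref{thm:leak}, and its constant. Each releases $\widehat f_t$ at the end of slot $t$.

\subsection{Opt-In Reporting}
At the start, user $i$ announces $r_i$ with probability $\delta$ and announces $0$ otherwise. Let $(w,\epsilon)$ be her announcement. She picks a uniformly random public phase and reports every $w$ slots. Each report uses subset selection~\cite{yebarg} with budget $\epsilon$ and subset size $\max\{1,\lfloor d/(e^\epsilon+1)\rfloor\}$. The collector averages the unbiased estimates of a slot, with weights inversely proportional to their variance bounds, and projects onto the simplex. It releases $u$ if nobody reports.

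\subsection{Centered Reporting}\label{sec:center}
Suppose that the requirements are i.i.d.\ from a public distribution. Let $\alpha_r=\min\{\epsilon_r,1\}/(20\sqrt{w_r})$. Choose a level $\alpha>\alpha_0$ with $\Pr[\alpha_{r_i}\ge\alpha]\ge1/2$, and put $J=\lceil\log_2(\alpha^2/\alpha_0^2)\rceil$.

\smallskip\noindent\textbf{Noise Process.} For $\epsilon\le1$ and $\kappa\le\epsilon/(20\sqrt w)$, the process $\mathrm{Noise}(w,\epsilon,\kappa)$ produces private signs $z_1,z_2,\dots$. It sets $M=1$ at the start of each block of $w$ slots. While $|M-1|<\epsilon/8$, it draws $z_t$ with mean $\kappa$ and multiplies $M$ by $1+\kappa z_t$. For the rest of the block it draws fair signs and leaves $M$ unchanged.

A fixed public set of $\lfloor n/2\rfloor$ users, called batch $0$, runs $\mathrm{Noise}(w_0,\min\{\epsilon_0,1\},\alpha_0)$ regardless of requirement. Every other user runs $\mathrm{Noise}(w_{r_i},\min\{\epsilon_{r_i},1\},\alpha)$ if $\alpha_{r_i}\ge\alpha$, and draws fair signs otherwise.

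\smallskip\noindent\textbf{Reporting.} In slot $t$, the collector draws disjoint uniformly random batches $j=1,\dots,J$ from the users outside batch $0$. Their sizes are $n_j=\lfloor n2^{j-J-2}\rfloor$, and $n_0=\lfloor n/2\rfloor$. Let $\mu_j$ be the mean of $z_t$ for a member of batch $j$, averaged over her requirement. This number is public. Starting from $c_{-1}=u$, round $j=0,\dots,J$ proceeds as follows.
\begin{enumerate}
\item Each user $i$ in batch $j$ receives an independent uniform vector $\sigma_i\in\{\pm1\}^d$.
\item She draws a private sign $v_{i,t}$ with mean $\frac12(\sigma_i[x_{i,t}]-\langle\sigma_i,c_{j-1}\rangle)$ and sends $y_{i,t}=v_{i,t}z_{i,t}$.
\item The collector lets $c_j$ be the projection onto the simplex of $c_{j-1}+\frac{2}{n_j\mu_j}\sum_iy_{i,t}\sigma_i$.
\end{enumerate}
Users in no batch take a fair sign as $v_{i,t}$. The release is $\widehat f_t=c_J$. A slot takes $J+1$ rounds and one bit from each user.

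\subsection{Steered Averaging}
Let $d$ be even and $\mathcal R=\{0,1\}$. Each user independently has requirement $1$ with public probability $q>0$. Fix $G>1$ and put
\[
\alpha=\tanh(\epsilon_0/2),\qquad\bar\alpha=\alpha\big(1+3(G-1)/q\big).
\]
The users form $w_0$ fixed cohorts of size $N=\lfloor n/w_0\rfloor$, which take the slots in turn. Let
\[
N'=\frac{NG}{G-1},\quad\lambda_j=\frac1{N'-j+2},\quad\omega_j=\frac{(j-1)\lambda_j}{q}.
\]
The members of a cohort speak one at a time, starting from $c_0=u$. Member $j$ receives a uniform vector $\sigma_j\in\{\pm1\}^d$ with sum zero. If her value is $x$ and her requirement is $r\in\{0,1\}$, she sends a sign $y_j$ with mean
\[
\alpha\sigma_j[x]+r\,\alpha\omega_j\big(\sigma_j[x]-\clip\langle\sigma_j,c_{j-1}\rangle\big),
\]
where $\clip$ truncates to $[-2,2]$. The collector sets $\xi_j=u+\frac{d-1}{d\alpha}y_j\sigma_j$ and $c_j=\frac1j\sum_{k\le j}\xi_k$, and releases $c_N$.

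The collector thus computes a plain average, while users with spare budget push it toward the truth. The push is a discrete version of F\"ollmer's entropy-minimizing drift~\cite{follmer}.

\subsection{Analysis}
\noindent\textbf{Requirement Privacy Analysis.}
\begin{theorem}\label{thm:optin}
Opt-in reporting is valid and $(0,\delta)$-requirement private. Fix $d$ and a menu with $e^{\epsilon_r}\le3(d-1)$ for all $r$. As $n\to\infty$, uniformly in $T$, $f$ and $\br$,
\[
\E\,\err\le(4/3+o(1))V^{(\delta)}(\br).
\]
The factor $4/3$ becomes $1$ if every $d/(e^{\epsilon_r}+1)$ is an integer.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:optin}.
\end{proof}

\noindent\textbf{Leakage and Utility Analysis.} From here on, expectations include the random requirements.

\begin{theorem}\label{thm:center}
In the setting of Section~\ref{sec:center}, let $n\ge2^{J+1}$. Centered reporting is valid. For every $f$ and $i$, with absolute implied constants,
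\[
\E\,\err=O\Big(\frac{d}{n\alpha^2}\Big),\qquad\E[\ell_i\mid r_i]=O\Big(\frac{TdJ}{n}\Big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:center}.
\end{proof}

\begin{corollary}\label{cor:horizon}
There are absolute constants $c$ and $A$ with the following property. Let $G\ge2$ and $\epsilon_0\le1$. Let the requirements be i.i.d.\ from a public distribution under which $\min\{\epsilon_r,1\}^2/w_r\ge cG\epsilon_0^2/w_0$ with probability at least $1/2$. Suppose $na_0\ge Ad^2$, $n\ge AG$ and $T\ge Aw_0$. Then, over valid protocols with gain $G$,
\[
\inf\ \sup_f\ \frac1n\sum_i\E\,\ell_i=\Theta\Big(\frac{Td\ln G}{n}\Big).
\]
\end{corollary}
\begin{proof}
For the lower bound, apply Theorem~\ref{thm:leak} with $\gamma=\varphi(2)/2$, and note that $\varphi(G)=\Omega(\ln G)$ for $G\ge2$. For the upper bound, $\epsilon_0\le1$ gives $V_0=\Theta(d/(n\alpha_0^2))$. Apply Theorem~\ref{thm:center} with $\alpha^2=cG\alpha_0^2$ for a large constant $c$. Then $J=O(\ln G)$.
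\end{proof}

For large $n$, a constant average leakage is therefore reached after $\Theta(n/(d\ln G))$ slots.

\begin{theorem}\label{thm:steer}
Fix an even $d$, a two-entry menu, $q$ and $G>1$ with $\bar\alpha\le\tanh(\epsilon_1/2)$. Steered averaging is valid. As $n\to\infty$, uniformly in $T$ and $f$,
\begin{align*}
\E\,\err&\le(1+o(1))\cosh^2(\epsilon_0/2)\,V_0/G,\\
\sum_i\E\,\ell_i&\le\frac{1+o(1)}{q(1-\bar\alpha^2)}\,T(d-1)\varphi(G).
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:steer}.
\end{proof}

Letting $\epsilon_0\to0$ and $q\to1$ shows that $\varphi(G)$ in Theorem~\ref{thm:leak} cannot be replaced by a larger number for any $G>1$.

\section{Conclusion}
On a long, changing stream, the accuracy that a local protocol gains from personalization comes from users whose requirements can be traced. Interaction can delay the tracing for order $n/d$ slots. After that, strict users keep their cover only to the extent that other users forgo their own extra capacity.

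Three questions remain. Our tracer uses the true population frequencies, and we do not know whether the transcript alone always suffices. (Theorem~\ref{thm:dp} makes no assumption about an observer.) Our lower bounds redraw the frequencies in every slot, so slowly changing streams may allow longer secrecy. Finally, the leakage bounds of Theorems~\ref{thm:center} and~\ref{thm:steer} need a user's values to be independent over time given $f$, although their $w$-event guarantees hold for all data.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:cost}}\label{app:cost}
We first bound the curvature of one user's log-likelihood. Regard $g=g_i(r)$ as a function of $\theta\in\mathbb R^{Td}$ through $f_t=u+\Pi\theta_t$. By validity, $Q_i(y\mid r,\cdot)$ is either identically zero or everywhere positive. We consider the second case.

\begin{lemma}\label{lem:curv}
Wherever all entries of all $f_t$ are at least $(1-\zeta)/d>0$, every coordinate $k$ has $\partial_k^2\ln g\le0$, and
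\[
\sum_k\partial_k^2\ln g\ge-\frac{d}{1-\zeta}\Big\lceil\frac T{w_r}\Big\rceil\sinh^2\frac{\epsilon_r}2 .
\]
\end{lemma}
\begin{proof}
The function $g$ is affine in each $\theta_t$, so $\partial_k^2\ln g=-(\partial_k\ln g)^2$. It remains to bound $\|\nabla\ln g\|^2$.

Let $X\sim\bigotimes_tf_t$. For a set $W$ of slots, put
\[
\psi_W(x_W)=\E[Q_i(y\mid r,X)\mid X_W=x_W]/g,
\]
which has mean one. Write $\psi_t=\psi_{\{t\}}$ and view it as a vector in $\mathbb R^d$. Then $\nabla_{\theta_t}\ln g=\Pi\psi_t$, so
\[
\|\nabla_{\theta_t}\ln g\|^2\le\sum_{j}(\psi_t(j)-1)^2\le\frac{d}{1-\zeta}\Var\psi_t(X_t).
\]

Now let $W$ consist of at most $w_r$ consecutive slots. For $t\in W$, the variable $\psi_t(X_t)-1$ is the orthogonal projection of $\psi_W(X_W)-1$ onto the centered functions of $X_t$. These subspaces are mutually orthogonal, so $\sum_{t\in W}\Var\psi_t\le\Var\psi_W$.

By validity, $\psi_W$ takes values in $[l,e^{\epsilon_r}l]$ for some $l>0$. Since its mean is one,
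\[
\Var\psi_W\le(e^{\epsilon_r}l-1)(1-l)\le\sinh^2(\epsilon_r/2).
\]
Partition the slots into $\lceil T/w_r\rceil$ such sets and add the bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
We add noise to $\theta$ while keeping $y$ fixed. If the error is small, this raises the conditional entropy of $\theta$ by more than it lowers the log-likelihood. The divergence from the model then falls by the difference, so it must have been at least that large.

Assume that $G>1$ and that the divergence is finite. We may assume that each $\widehat f_t$ has sum one, since projecting onto that hyperplane does not increase the error. Put $p=d-1$, $C=C(\brho)$ and
\[
D=\frac{p}{dCG},\qquad s=(G-1)D .
\]
The errors $e_t=f_t-\widehat f_t$ have sum zero and satisfy $\sum_t\E_\nu\|e_t\|^2\le TpD$.

\emph{Step 1 (adding noise).} Let $Z\in\mathbb R^{Td}$ be independent of $(\theta,y)$. Its coordinates are i.i.d.\ $\mathcal N(0,s)$ conditioned on $[-m\sqrt s,m\sqrt s]$. Each has differential entropy $\frac12\ln(2\pi es)-\upsilon_m$, where $\upsilon_m$ depends only on $m$ and tends to zero as $m\to\infty$. Fix $m$ with $\upsilon_m\le\gamma/8$.

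We have $s\le1/C\le1/(A_\gamma d^2)$. For $A_\gamma$ large enough, $m\sqrt s\le\gamma b/8$ and $w_0/T\le\gamma/10$. Then $\theta'=\theta+Z$ lies in the cube of half-width $b'=(1+\gamma/8)b$. On this cube $\|\Pi\theta'_t\|_\infty\le2b'\le\gamma/(10d)$, so Lemma~\ref{lem:curv} applies with $\zeta=\gamma/10$.

Write $L(\theta)=P_{\brho,f}(y)$. Let $\nu'$ be the law of $(\theta',y)$, and define $P'$ like $P_{\brho}$ but with the uniform prior on the larger cube. With $H$ and $\ent$ denoting entropy and differential entropy,
\begin{align*}
\KL(\nu\|P_{\brho})={}&-H(y)-\ent(\theta\mid y)\\
&+Td\ln(2b)-\E\ln L(\theta),
\end{align*}
and likewise for $\KL(\nu'\|P')$. All terms are finite, because $L$ is positive and continuous on the larger cube for each of the finitely many $y$ that occur. Since $\KL(\nu'\|P')\ge0$,
\begin{align}
\KL(\nu\|P_{\brho})\ge{}&\big[\ent(\theta'\mid y)-\ent(\theta\mid y)\big]-Td\gamma/8\notag\\
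&+\E\big[\ln L(\theta')-\ln L(\theta)\big].\label{eq:diff}
\end{align}

\emph{Step 2 (the entropy gain).} The first bracket equals
\[
I(Z;\theta'\mid y)=\ent(Z)-\ent(Z\mid\theta',y).
\]
The vector $U_t=u+\Pi\theta'_t-\widehat f_t=e_t+\Pi Z_t$ is a function of $(\theta',y)$. Hence $\ent(Z\mid\theta',y)\le\ent(R)$, where $R_t=Z_t-\frac{s}{s+D}U_t$.

The coordinates of $Z$ are centered, have variance at most $s$, and are independent of the $e_t$. Therefore
\[
\sum_t\E\|\Pi R_t\|^2\le Tp\,\frac{D^2s+s^2D}{(s+D)^2}=Tp\,\frac sG .
\]
The remaining component of $R_t$, along the all-ones direction, has second moment at most $s$. Gaussians maximize entropy for a given second moment, so
\[
\ent(R)\le\frac{Tp}2\ln\frac{2\pi es}{G}+\frac T2\ln(2\pi es).
\]
The first bracket is thus at least $\frac{Tp}2\ln G-Td\gamma/8$.

\emph{Step 3 (the likelihood loss).} Let $\chi$ be the density of a coordinate of $Z$, and put $\tau(z)=s(1-\chi(m\sqrt s)/\chi(z))\in[0,s]$. The function $\tau\chi$ vanishes at both endpoints and has derivative $-z\chi(z)$. Integration by parts gives $\E[Z_kF(Z_k)]=\E[\tau(Z_k)F'(Z_k)]$ for smooth $F$.

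Fix $(\theta,y)$ and let $\lambda\in[0,1]$. Summing Lemma~\ref{lem:curv} over the users,
\begin{align*}
\frac{\mathrm d}{\mathrm d\lambda}\E\ln L(\theta+\lambda Z)
&=\lambda\sum_k\E\big[\tau(Z_k)\,\partial_k^2\ln L(\theta+\lambda Z)\big]\\
&\ge-\lambda s\,TdC\,\frac{1+\gamma/10}{1-\gamma/10}.
\end{align*}
The last fraction is at most $1+\gamma/4$, and $sdC=p(1-1/G)$. Integrating over $\lambda$, the last term of~\eqref{eq:diff} is at least $-\frac{Tp}2(1-1/G)-Tp\gamma/8$.

\emph{Step 4 (combination).} Substituting in~\eqref{eq:diff} and using $d\le2p$ gives $\KL(\nu\|P_{\brho})\ge Tp(\varphi(G)-5\gamma/8)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optin}}\label{app:optin}
A user sends at most one $\epsilon$-LDP report in any $w$ consecutive slots, and her announcement $(w,\epsilon)$ is at least as strict as $r_i$. The protocol is therefore valid. With probability $1-\delta$ her behavior does not depend on $r_i$, which gives $(0,\delta)$-requirement privacy.

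Subset selection outputs a $k$-subset of $[d]$, with subsets that contain the input being $e^\epsilon$ times as likely as the others. By~\cite{yebarg}, one report on a sample from $f_t$ yields an unbiased estimate of $f_t$ with mean squared error at most $(d-1)^2/(dI)$, where
\[
I=\frac{k(d-k)(e^\epsilon-1)^2}{(ke^\epsilon+d-k)^2}=\frac{4\varrho}{(1+\varrho)^2}\sinh^2\frac\epsilon2
\]
and $\varrho=ke^\epsilon/(d-k)$.

Let $k^*=d/(e^\epsilon+1)\le d/2$. If $k^*\ge1$, then $k\in[k^*/2,k^*]$ and $\varrho\in[1/3,1]$. Otherwise $k=1$ and $\varrho\in(1,3]$. In both cases $I\ge\frac34\sinh^2(\epsilon/2)$. If $k^*$ is an integer, then $I=\sinh^2(\epsilon/2)$.

Let $S$ be the sum of $I$ over the reporters of a slot. Given the announcements and phases, the error in that slot is at most $(d-1)^2/(dS)$. The variable $S$ is a sum of $n$ independent bounded terms, and
\[
\E S\ge\tfrac34\big((1-\delta)na_0+\delta C(\br)\big)=\Omega(n).
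\]
The factor $\frac34$ is absent in the integer case. By Hoeffding's inequality, $S\ge(1-n^{-1/4})\E S$ except with probability $e^{-\Omega(\sqrt n)}$. On the exceptional event the error is at most $2$.\qed

\subsection{Proof of Theorem~\ref{thm:center}}\label{app:center}
\emph{The noise process.} The first $k$ signs of a block have probability $2^{-k}M_k$, where $M_k$ is the value of $M$ after them. The stopping rule gives
\[
|M_k-1|\le\frac\epsilon8+\frac98\kappa\le\frac\epsilon5 .
\]
Under fair signs, $M_k$ is a martingale with mean one, and $\Var M_w\le(1+\kappa^2)^w-1\le\epsilon^2/399$. By Chebyshev's inequality it stops with probability at most $64/399$. Under the true law this probability is at most $\frac65\cdot\frac{64}{399}<\frac15$. Hence $\E z_t\ge4\kappa/5$. It follows that $\mu_0\ge4\alpha_0/5$ and $\mu_j\ge2\alpha/5$ for $j\ge1$.

\emph{Validity.} Fix the transcript, which fixes all queries. Given the signs $v_{i,t}$, the reports of user $i$ have the probability of the noise sequence $(y_{i,t}v_{i,t})_t$. For two streams that differ only within $w$ consecutive slots, couple the signs $v_{i,t}$ so that they agree elsewhere. At most two blocks change, so the likelihood ratio is at most
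\[
\Big(\frac{1+\epsilon/5}{1-\epsilon/5}\Big)^2\le e^\epsilon .
\]
Every user runs the process with parameters at least as strict as her own, or uses fair noise and reveals nothing.

\emph{Utility.} Fix a slot and condition on its batches. The center $c_{j-1}$ depends only on users of earlier batches and their queries in this slot. It is therefore independent of the requirements, noise and values of batch $j$. Given $c_{j-1}$, the vectors $2y_{i,t}\sigma_i/\mu_j$ of batch $j$ are independent, with mean
\[
\E[\sigma_i\langle\sigma_i,f_t-c_{j-1}\rangle]=f_t-c_{j-1}
\]
and squared norm $4d/\mu_j^2$. Projection does not increase the distance to $f_t$, so
\begin{equation}\label{eq:round}
\E\|c_j-f_t\|^2\le\frac{4d}{n_j\mu_j^2}=O\Big(\frac{d\,2^{J-j}}{n\alpha^2}\Big)
\end{equation}
for $0\le j\le J$. For $j=0$ we used $\alpha^2\le2^J\alpha_0^2$. The case $j=J$ is the error bound.

\emph{Leakage.} Users of batch $0$ have $\ell_i=0$. For another user, the chain rule writes $\ell_i$ as a sum over slots of the expected divergence between the two conditional laws of her report given the preceding transcript. By~\eqref{eq:lik}, the messages of other parties contribute nothing.

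Suppose that she is in batch $j$ in slot $t$, and let $\Delta=\frac12\langle\sigma_i,f_t-c_{j-1}\rangle\in[-1,1]$. Her value $x_{i,t}$ has not yet been used. Given the preceding transcript, $v_{i,t}$ thus has mean $\Delta$ and is independent of $z_{i,t}$. The conditional mean of $z_{i,t}$ lies in $[0,\alpha]$, because it equals $0$ or $\alpha$ once her earlier noise is also given. Under any requirement, the conditional mean of her report therefore lies between $0$ and $\alpha\Delta$.

Two signs with means $m_1$ and $m_0$ have divergence at most $(m_1-m_0)^2/(1-m_0^2)$. The slot contributes at most $2\alpha^2\Delta^2$, whose average over $\sigma_i$ is $\frac12\alpha^2\|f_t-c_{j-1}\|^2$. The bound~\eqref{eq:round} on $c_{j-1}$ still holds given $r_i$. She is in batch $j$ with probability at most $2^{j-J-1}$, and she contributes nothing when she is in no batch. The expected contribution of a slot is
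\[
\sum_{j=1}^J2^{j-J-1}\alpha^2\,O\Big(\frac{d\,2^{J-j+1}}{n\alpha^2}\Big)=O\Big(\frac{dJ}n\Big).
\]
Summing over the slots completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:steer}}\label{app:steer}
\emph{Validity.} Each user reports at most once in any $w_0$ consecutive slots. A strict user's sign has mean $\pm\tanh(\epsilon_0/2)$, so it is $\epsilon_0$-LDP. Since $\omega_j\le(G-1)/q$, any other user's sign has mean at most $\bar\alpha\le\tanh(\epsilon_1/2)$ in absolute value, so it is $\epsilon_1$-LDP.

\emph{Utility.} Fix a slot and write $f$ for $f_t$. Implied constants may depend on $d,G,q,\epsilon_0$, but not on $N$, $j$ or $f$. Let $\E_j$ denote expectation given the first $j-1$ queries and reports of this slot only. The requirement of member $j$ is independent of these. We use $\E\sigma_j\sigma_j^\top=\frac d{d-1}\Pi$ and $\lambda_j=O(1/N)$.

Put $S_j=j(c_j-f)$, which has sum zero, and
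\[
B_j=\langle\sigma_j,c_{j-1}-f\rangle,\quad\widetilde B_j=\clip\langle\sigma_j,c_{j-1}\rangle-\langle\sigma_j,f\rangle .
\]
Since $|\langle\sigma_j,f\rangle|\le1$, the number $\widetilde B_j$ lies between $0$ and $B_j$. The two differ only if $|B_j|>1$, so $|B_j-\widetilde B_j|\le B_j^2$. Averaging over the value and requirement of member $j$ gives
\begin{equation}\label{eq:drift}
\E_j[\xi_j-f]=-\frac{d-1}d(j-1)\lambda_j\,\E_j[\widetilde B_j\sigma_j].
\end{equation}
Taking the inner product with $S_{j-1}$,
\begin{equation}\label{eq:inner}
\E_j\langle S_{j-1},\xi_j-f\rangle=-\frac{d-1}d(j-1)^2\lambda_j\E_j[\widetilde B_jB_j].
\end{equation}

The right side of~\eqref{eq:inner} is nonpositive, and the increments $S_j-S_{j-1}=\xi_j-f$ are bounded. Expanding the powers gives
\begin{align*}
\E\|S_j\|^2&\le\E\|S_{j-1}\|^2+O(1),\\
\E\|S_j\|^4&\le\E\|S_{j-1}\|^4+O(\E\|S_{j-1}\|^2+1).
\end{align*}
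Hence $\E\|S_j\|^4=O(j^2)$.

With $B_j$ in place of $\widetilde B_j$, the right side of~\eqref{eq:inner} equals $-\lambda_j\|S_{j-1}\|^2$. The expected effect of this replacement is at most
\[
(j-1)^2\lambda_j\E|B_j|^3=O(\lambda_j\sqrt j)=O(N^{-1/2}).
\]
Let $\Gamma=\|\xi_j-u\|^2=(d-1)^2/(d\alpha^2)$. By~\eqref{eq:drift}, $\|\E\xi_j-f\|=O(N^{-1/2})$, so $\E\|\xi_j-f\|^2\le\Gamma+O(N^{-1/2})$. Thus, for some $\Gamma'=\Gamma+O(N^{-1/2})$ that does not depend on $j$,
\[
\E\|S_j\|^2\le(1-2\lambda_j)\E\|S_{j-1}\|^2+\Gamma' .
\]
Since $1-2\lambda_j=\frac{N'-j}{N'-j+2}\ge0$, induction gives
\begin{equation}\label{eq:bridge}
\E\|S_j\|^2\le\Gamma'\,\frac{j(N'-j+1)}{N'} .
\end{equation}
As $(N'-N)/N'=1/G$, we obtain $\E\|c_N-f\|^2\le(1+o(1))\Gamma/(NG)$. Finally, $\Gamma/N=(1+o(1))\cosh^2(\epsilon_0/2)V_0$.

\emph{Leakage.} We use the chain rule as in Appendix~\ref{app:center}. Only users with requirement $1$ contribute. For member $j$, the conditional means of her report under the two requirements differ by
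\[
\alpha\omega_j|\widetilde B_j|\le\frac{\alpha\lambda_j}{q}|\langle\sigma_j,S_{j-1}\rangle| .
\]
By Taylor's theorem, two signs with means $m_1,m_0\in[-\bar\alpha,\bar\alpha]$ have divergence at most $(m_1-m_0)^2/(2(1-\bar\alpha^2))$. Member $j$ has requirement $1$ with probability $q$, independently of $S_{j-1}$. By~\eqref{eq:bridge}, the expected contribution of the slot is at most
\begin{align*}
&\frac{\alpha^2}{2q(1-\bar\alpha^2)}\cdot\frac d{d-1}\sum_{j=1}^N\lambda_j^2\,\E\|S_{j-1}\|^2\\
&\qquad\le\frac{(1+o(1))(d-1)}{2q(1-\bar\alpha^2)}\sum_{j=1}^N\frac{j-1}{N'(N'-j+2)} .
\end{align*}
The last sum is at most
\[
\int_0^N\frac{z\,\mathrm dz}{N'(N'-z)}=\ln G-1+\frac1G=2\varphi(G).
\]
Summing over the $T$ slots completes the proof.\qed

\end{document}
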